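# Sharp and Local Mistake Bounds for Binary Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner predicts the entries of an $m\times n$ binary matrix one at a time, in an adversarial order. For matrices of margin $\gamma$, Herbster, Pasteris and Pontil [1] proved a mistake bound of order $(m+n)\log(m+n)/\gamma^2$, and Liu et al. [2] removed the logarithm. We go further in two ways. First, we determine the leading constant: for large matrices the optimal number of mistakes is $(1+o(1))(\sqrt m+\sqrt n)^2/\gamma^2$ as $\gamma\to0$. Second, we give a parameter-free algorithm in which each row and column pays only for its own margin. Its bound can be polynomially smaller than the earlier ones, and is optimal up to a constant factor for every pattern of margins.

## 1 Introduction

Online binary matrix completion is a repeated game. On trial $t$ an adversary names an entry $(i_t,j_t)$ of an $m\times n$ matrix, the learner guesses its sign, and the label $y_t\in\{-1,1\}$ is disclosed. We wish to bound the number $M$ of wrong guesses when rows and columns can be represented by unit vectors whose inner products give the labels with margin $\gamma$.

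The main theorem of [1] states that
$$M\le 3.55\left[\frac{(m+n)\log(m+n)}{\gamma^2}+\mathrm{merr}(\mathcal S,\gamma)\right],$$
where $\mathrm{merr}(\mathcal S,\gamma)$ counts the margin violations in the sequence $\mathcal S$. The same paper gives a lower bound of $\max(m,n)\lfloor\gamma^{-2}\rfloor$ for $m,n\ge\gamma^{-2}$. The best upper bound known to us is $O((m+n)/\gamma^2)$ plus a hinge loss term, with an unspecified constant [2]. We prove
$$M\le\big(1+O(\gamma^{1/12})\big)\frac{(\sqrt m+\sqrt n)^2}{\gamma^2}+2\,\mathrm{merr}(\mathcal S,\gamma),$$
together with a lower bound that has the same leading term. For square matrices this lower bound is asymptotically four times that of [1].

Following [1], one may view the rows as classification tasks over a common set of objects. A learner who is told the best kernel can run one Perceptron per task and make at most $m/\gamma^2$ mistakes [3]. Our result shows that, with many tasks and a small margin, not knowing the kernel costs nothing to first order. When rows and columns differ in difficulty, we also replace $(m+n)/\gamma^2$ by $O(\sum_k\gamma_k^{-2})$, where $\gamma_k$ is the margin of row or column $k$.

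Regret bounds for online matrix prediction were obtained in [4] with an entropic regularizer. Their logarithmic factor was removed with the log-determinant regularizer in [5, 6], on which [2] builds. Side information is treated in [2, 7], and we do not consider it here.

Our potential adds a penalty on large diagonal entries to the trace-of-inverse barrier of Batson, Spielman and Srivastava [8], which was linked to online learning in [9]. Its form was suggested by Lehner's formula in free probability [10] and by the intrinsic freeness principle of [11]. Potentials from free probability also appear in matrix discrepancy [12]. The difficulty here is that the adversary decides adaptively how many mistakes fall in each row and column. The penalty deals with this, and the main new step (Lemma A.3) shows that its curvature costs almost nothing. Our lower bound uses the non-backtracking walk vectors of Banks and Trevisan [13], which build on [14]; see [15] for related results on signed biregular graphs.

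Section 2 fixes notation. Section 3 gives the algorithm and the sharp bound. Section 4 treats rows and columns of unequal difficulty, and Section 5 contains the lower bounds. Supporting lemmas and the remaining proofs are in the appendix.

## 2 Preliminaries

Let $N=m+n$. We index rows by $1,\dots,m$ and columns by $m+1,\dots,N$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ for the spectral, Frobenius and trace norms. The $k$-th basis vector is $e_k$, and $x_+=\max(x,0)$. The letter $C$ denotes absolute constants.

The max-norm $\|V\|_{\max}$ is the minimum of $\max_i|P_i|\max_j|Q_j|$ over factorizations $V=PQ^\top$, where $P_i$ and $Q_j$ denote rows. It is a norm. The margin complexity of a sign matrix is $\mathrm{mc}(U)=\min\{\|V\|_{\max}:U_{ij}V_{ij}\ge1\text{ for all }i,j\}$; see [16].

As in [1], a sequence $\mathcal S$ never gives one entry two different labels. A repeated entry can be answered from memory and then ignored, so we assume that *no entry is queried twice*.

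An *embedding* is a pair $(P,Q)$ whose rows have norm at most one. Its margin on trial $t$ is
$$\mu_t=y_t\langle P_{i_t},Q_{j_t}\rangle .$$
It is *consistent* if every $\mu_t$ is positive. The quantity $\mathrm{merr}(\mathcal S,\gamma)$ is the least number of trials with $\mu_t<\gamma$, over consistent embeddings. Normalizing the rows shows that this agrees with [1]. It vanishes if the labels come from a matrix with $\mathrm{mc}(U)\le1/\gamma$.

Fix $\alpha\in(0,1)$ and $\epsilon\in(0,\frac12]$. Put $z_k=\alpha/2$ for rows and $z_k=(1-\alpha)/2$ for columns.

**Definition 2.1.** *For a positive definite $N\times N$ matrix $G$, let*
$$F(G)=\sum_k\Big(\epsilon G_{kk}+\frac{(G_{kk}-z_k)_+^2}{2\epsilon^3}\Big),\qquad \Lambda(G)=\mathrm{diag}\Big(\epsilon+\frac{(G_{kk}-z_k)_+}{\epsilon^3}\Big),$$
*and $W(G)=G\Lambda(G)G$. We call $G$* stable *if $W(G)_{kk}\le1$ for all $k$.*

Each summand of $F$ has an $\epsilon^{-3}$-Lipschitz derivative, so
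$$F(G+D)-F(G)\le\mathrm{Tr}(\Lambda(G)D)+\frac1{2\epsilon^3}\sum_kD_{kk}^2. \tag{1}$$
The entry $W(G)_{kk}=\sum_l\Lambda(G)_{ll}G_{kl}^2$ is at least $\epsilon\sum_lG_{kl}^2$, and also at least $\epsilon^{-3}(G_{kk}-z_k)_+^3$. Since $G$ and $W(G)$ are positive definite, a stable $G$ therefore satisfies
$$\sum_lG_{kl}^2\le\frac1\epsilon,\qquad G_{kk}\le z_k+\epsilon,\qquad |G_{kl}|\le1,\qquad|W(G)_{kl}|\le1. \tag{2}$$

## 3 Algorithm and Analysis

Algorithm 1 keeps a stable matrix whose inverse records the mistaken labels.

---

**Algorithm 1** Prediction with a penalized barrier.

**Parameters:** $\alpha\in(0,1)$, $\ \epsilon\in(0,\frac12]$, $\ 0<\eta\le\epsilon^{12}$.

**Initialization:** $G\leftarrow\mathrm{diag}(z_1,\dots,z_N)$.

**For** $t=1,2,\dots$

- Receive $(i_t,j_t)$ and compute the score $w_t=W(G)_{i_tj_t}/(1-\epsilon)$.
- Predict $1$ if $w_t\ge0$, and $-1$ otherwise.
- Receive $y_t$. After a mistake, update as follows.
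  - *Label step:* $G\leftarrow\big(G^{-1}-\eta y_t(e_{i_t}e_{j_t}^\top+e_{j_t}e_{i_t}^\top)\big)^{-1}$.
  - *Correction steps:* while some $k$ has $W(G)_{kk}>1$, set $G\leftarrow(G^{-1}+\eta e_ke_k^\top)^{-1}$.

---

**Theorem 3.1.** *Let $0<\gamma\le2^{-13}$, and run Algorithm 1 with*
$$\alpha=\frac{\sqrt m}{\sqrt m+\sqrt n},\qquad\epsilon=(2\gamma)^{1/12},\qquad\eta=\frac{2\gamma}{1+162\epsilon}.$$
*On every sequence $\mathcal S$,*
$$M\le B+2\,\mathrm{merr}(\mathcal S,\gamma),\qquad\text{where}\quad B=\big(1+175\gamma^{1/12}\big)\frac{(\sqrt m+\sqrt n)^2}{\gamma^2}. \tag{3}$$

For $2^{-13}<\gamma\le1$, the tuning for $2^{-13}$ gives (3) with a larger absolute constant in place of $175$.

*Proof.* We first allow any admissible parameters, and let the algorithm update on an arbitrary set of trials, mistaken or not. Number these trials $1,\dots,T$. By Lemmas A.1 and A.2, each update is well defined and ends at a stable matrix $G^{(t)}$. The initial matrix $G^{(0)}$ is stable too. Define the *overlap*
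$$s_t=\sum_k\big(G^{(t-1)}_{ki_t}G^{(t-1)}_{kj_t}\big)^2 .$$
Let $r_k$ be the total number of corrections at index $k$, and let $R=\sum_kr_k$. Then
$$(G^{(T)})^{-1}=\mathrm{diag}\big(z_k^{-1}+\eta r_k\big)-\eta\sum_{t=1}^Ty_t(e_{i_t}e_{j_t}^\top+e_{j_t}e_{i_t}^\top).$$
This matrix is positive definite, so its inner product with the Gram matrix of the $N$ vectors of any embedding is nonnegative. As those vectors have norm at most one,
$$\sum_{t=1}^T\mu_t\le\frac1\eta\Big(\frac{\|P\|_F^2}{\alpha}+\frac{\|Q\|_F^2}{1-\alpha}\Big)+\frac R2. \tag{4}$$

We next bound $R$. Since $G_{kk}\ge1/(G^{-1})_{kk}$ for positive definite $G$,
$$G^{(T)}_{kk}\ge\frac1{z_k^{-1}+\eta r_k}\ge z_k-\frac{\eta r_k}4 .$$
Hence $F(G^{(T)})-F(G^{(0)})\ge-\epsilon\eta R/4$. By Lemma A.2, each correction lowers $F$ by at least $(1-\epsilon/2)\eta$. Lemma A.1 bounds the change of $F$ in each label step. Summing over all steps gives
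$$(1-\epsilon)\eta R\le\sum_{t=1}^T\Big[2(1-\epsilon)\eta\,y_tw_t+\eta^2\Big(\frac12+5\epsilon+\frac{5s_t}{\epsilon^3}\Big)\Big]. \tag{5}$$
Lemma A.3 gives $\sum_ts_t\le7\epsilon^4T+N/(2\epsilon^7)$. Therefore
$$\frac R2\le\sum_{t=1}^Ty_tw_t+\frac{\eta}{4(1-\epsilon)}\big((1+80\epsilon)T+6N\epsilon^{-10}\big).$$
Substituting in (4) and using $\epsilon\le\frac12$, we obtain, for every embedding,
$$\sum_{t=1}^T(\mu_t-y_tw_t)\le\frac1\eta\Big(\frac{\|P\|_F^2}{\alpha}+\frac{\|Q\|_F^2}{1-\alpha}\Big)+\frac\eta4\big((1+162\epsilon)T+12N\epsilon^{-10}\big). \tag{6}$$

Now take the parameters of the theorem. We have $m/\alpha+n/(1-\alpha)=(\sqrt m+\sqrt n)^2\ge N$ and $12\epsilon^{-10}=3\epsilon^{14}/\gamma^2\le\epsilon/\gamma^2$. Thus
$$\sum_{t=1}^T(\mu_t-y_tw_t)\le\frac\gamma2\Big((1+163\epsilon)\frac{(\sqrt m+\sqrt n)^2}{\gamma^2}+T\Big)\le\frac\gamma2(B+T). \tag{7}$$
Algorithm 1 updates exactly on its mistakes, so $T=M$ and every $y_tw_t$ in the sum is at most zero. For an embedding that attains $\mathrm{merr}(\mathcal S,\gamma)$, the left side of (7) is at least $\gamma(M-\mathrm{merr}(\mathcal S,\gamma))$. Rearranging proves (3). $\square$

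Randomization halves the bound. Predict $1$ with probability $\frac12+w_t/\gamma$, clipped to $[0,1]$, and update whenever $y_tw_t<\gamma/2$. The expected number of mistakes is at most the sum of $\frac12-y_tw_t/\gamma$ over the updates. If $\mathrm{merr}(\mathcal S,\gamma)=0$, then (7) bounds this sum by $B/2$.

Tuning can be avoided without losing the leading constant.

**Corollary 3.2.** *There is a deterministic algorithm, given only $m$ and $n$ and using polynomially many arithmetic operations per trial, with the following guarantee. If it makes $M\ge N$ mistakes, then every embedding satisfies*
$$\sum_{t\ \mathrm{mistaken}}\mu_t\le\Big(1+C\big(\tfrac NM\big)^{1/24}\Big)\big(\|P\|_F+\|Q\|_F+20\sqrt{\ln N}\big)\sqrt M. \tag{8}$$
*Consequently, on every sequence and for all $\gamma\in(0,1]$ at once,*
$$M\le B'+v+\sqrt{B'v},$$
*where $v=\mathrm{merr}(\mathcal S,\gamma)$ and $B'=(1+C\gamma^{1/12})(\sqrt m+\sqrt n)^2/\gamma^2$.*

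The proof is in the appendix.

Turning to computation, (2) gives $s_t\le1/\epsilon$. Each summand in (5) is then at most $3\eta$, so $R\le6T$. Every step changes $G$ by a matrix of rank at most two. Algorithm 1 therefore uses $O(N)$ arithmetic operations per prediction and an amortized $O(N^2)$ per mistake. By comparison, an update in [1] uses an eigendecomposition, and one in [2] solves a convex program over positive semidefinite matrices.

## 4 The Kernel Perceptron and Individual Margins

Let $QQ^\top$ be any kernel on the columns with diagonal at most one. Suppose that each task $i$ has a weight vector $P_i$, with $y_t\langle P_{i_t},Q_{j_t}\rangle\ge1$ on all trials. Given this kernel, the Perceptron makes at most $\nu_i=|P_i|^2$ mistakes on task $i$ [3]. Let $\nu_{\max}=\max_i\nu_i$, and apply (8) to $(P/\sqrt{\nu_{\max}},Q)$. For each $\delta\in(0,1]$, either $M\le C\delta^{-24}N$ or
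$$\sqrt M\le(1+\delta)\Big(\sqrt{\textstyle\sum_i\nu_i}+\big(\sqrt n+20\sqrt{\ln N}\big)\sqrt{\nu_{\max}}\Big).$$
Let $m$ grow with $n$ and $\nu_{\max}$ bounded, and write $\bar\nu$ for the average of the $\nu_i$. The number of mistakes per task is then at most $\max\{(1+\delta)^2\bar\nu,\,C\delta^{-24}\}+o(1)$. A bound of this shape with an unspecified constant factor is implicit in [6]. Here the factor is arbitrarily close to one.

This bound still charges every column at the rate of the hardest task. The next theorem removes that coupling. It also allows rows and columns to arrive over time, a setting raised in the conclusion of [1].

**Theorem 4.1.** *There is a deterministic algorithm, with no parameters and no knowledge of $m$ or $n$, such that for every consistent embedding and all thresholds $\gamma_1,\dots,\gamma_N\in(0,1]$,*
$$M\le C\sum_{k=1}^N\frac1{\gamma_k^2}+4\,\big|\{t:\mu_t<\max(\gamma_{i_t},\gamma_{j_t})\}\big|. \tag{9}$$

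The last term vanishes when $\gamma_k$ is the least margin in row or column $k$.

*Proof.* For $\ell=0,1,\dots$ let $\mathcal A_\ell$ be Algorithm 1 with $\alpha=\frac12$, and with $\epsilon,\eta$ tuned for margin $2^{-13-\ell}$. An index that has occurred in no update stays decoupled in $G$ and is never corrected. So $\mathcal A_\ell$ can create indices as they arrive, and (6) holds with $N$ replaced by the number $N'$ of indices it meets. The derivation of (3), with $2N'$ in place of $(\sqrt m+\sqrt n)^2$, bounds its mistakes by
$$c_04^\ell N'+2\,\big|\{\text{its mistakes with }\mu_t<2^{-\ell}\}\big|,\qquad c_0=2^{34}. \tag{10}$$

Give each row and column a *level*, initially zero. Pass trial $t$ to $\mathcal A_\ell$, where $\ell$ is the smaller of the levels of $i_t$ and $j_t$. Charge a mistake to one of these two indices that has level $\ell$. An index moves up one level once it has been charged $8c_04^\ell$ times at level $\ell$.

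Let $M_\ell$ be the number of mistakes of $\mathcal A_\ell$, and let $v_\ell$ of them belong to the set in (9). Let $N_\ell$ be the number of indices that reach level $\ell$, and put $h_\ell=|\{k:\gamma_k<2^{-\ell}\}|$.

Consider a mistake of $\mathcal A_\ell$ with $\mu_t<2^{-\ell}$ that is outside the set in (9). Both of its thresholds are below $2^{-\ell}$, so it is charged to one of $h_\ell$ indices. There are at most $8c_04^\ell h_\ell$ such mistakes, and (10) yields
$$M_\ell\le c_04^\ell N_\ell+16c_04^\ell h_\ell+2v_\ell .$$
The promotion rule gives $8c_04^\ell N_{\ell+1}\le M_\ell$, that is, $c_04^{\ell+1}N_{\ell+1}\le M_\ell/2$. Also $\sum_\ell4^\ell h_\ell\le\frac43\sum_k\gamma_k^{-2}$. Summing over $\ell$,
$$M\le c_0N+\frac M2+\frac{64}3c_0\sum_k\gamma_k^{-2}+2\sum_\ell v_\ell .$$
Since $N\le\sum_k\gamma_k^{-2}$, this proves (9). $\square$

The gain can be polynomial. Let $m=n=h^3$, with $h$ a power of two, and query every entry. Let $U$ equal $1$ outside one $h^2\times h^2$ block. Fill that block with an $h\times h$ Hadamard matrix whose rows and columns are each repeated $h$ times.

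Dividing the block by $\sqrt h$ gives a matrix of max-norm at most $3$, because the part outside the block has max-norm at most $2$ and the rest at most $1$. So some embedding has margin $1/(3\sqrt h)$ in the block and $1/3$ elsewhere. Then (9) is $O(n)$.

On the other hand, the block has spectral norm $h^{3/2}$, so every embedding has average margin at most $h^{-1/2}$ on it. If $\gamma\ge2/\sqrt h$, both $\mathrm{merr}(\mathcal S,\gamma)$ and the hinge loss $\sum_t(1-\mu_t/\gamma)_+$ are at least $h^4/2$. Otherwise $N/\gamma^2\ge h^4/2$. Without side information, the bounds of [1, 2] are thus $\Omega(n^{4/3})$ for every $\gamma$. The product of max-norm and trace norm, which governs [4, 6], is $\Omega(n^{7/6})$ for every $V$ with all $U_{ij}V_{ij}\ge1$, since the two factors are at least $\sqrt h$ and $n-h^2$.

## 5 Large Girth and Optimality

We first show that the leading term of Theorem 3.1 cannot be improved.

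**Theorem 5.1.** *For every $0<\gamma\le1/400$ there is an $n_0$ such that, for all $m,n\ge n_0$, some set of at least*
$$(1-81\gamma)\frac{(\sqrt m+\sqrt n)^2}{\gamma^2}$$
*entries has the following property: each of its labelings extends to a matrix $U\in\{-1,1\}^{m\times n}$ with $\mathrm{mc}(U)\le1/\gamma$.*

A deterministic learner can be made to err on all of these entries. With random labels, any learner errs on half of them in expectation. So both Algorithm 1 and its randomized variant are asymptotically optimal.

*Proof.* Assume $m\ge n$ and put $B_0=(\sqrt m+\sqrt n)^2/\gamma^2$. If $n<\gamma^2m$, take all entries in $\ell=\lfloor\gamma^{-2}\rfloor$ columns, and let the other columns be duplicates, as in [1]. Then $\mathrm{mc}(U)\le\sqrt\ell$ and $\ell m\ge\frac{1-\gamma^2}{(1+\gamma)^2}B_0\ge(1-2\gamma)B_0$.

Otherwise set
$$h=(1-40\gamma)^2B_0,\quad c=\lfloor h/m\rfloor,\quad d=\lfloor h/n\rfloor,\quad L=\lceil1/\gamma\rceil,\quad\kappa=c^{-1/2}+d^{-1/2}.$$
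Then $1/(2\gamma^2)\le c\le d\le4/\gamma^4$ and $\gamma/(1-40\gamma)\le\kappa\le3\gamma$.

Take the graph of Lemma A.4 for $c,d,L$. Only finitely many pairs $(c,d)$ can occur, so we may choose $n_0$ larger than its number of edges. Place as many disjoint copies of it as fit among the $m$ rows and $n$ columns. Their edges are our entries, and there are at least
$$\min(cm,dn)-n_0\ge h-2m\ge(1-81\gamma)B_0$$
of them.

Append a different basis vector to the hypercube labels of each copy. The Hamming distance $\rho(i,j)$ between a row and a column is then odd, and equals $1$ exactly on edges. The matrix $(2^{-\rho})$ is a Gram matrix of unit vectors, being a principal submatrix of a tensor power of $\left(\begin{smallmatrix}1&1/2\\1/2&1\end{smallmatrix}\right)$.

Given labels $y_{ij}$ on the edges, take the unit vectors $u_k$ of Lemma A.5 and set
$$V_{ij}=\langle u_i,u_j\rangle+4\kappa-8\kappa\,2^{-\rho(i,j)} .$$
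Then $\|V\|_{\max}\le1+12\kappa\le1+36\gamma$. On an edge the last two terms cancel, so
$$y_{ij}V_{ij}\ge(1-\gamma)(1-2\gamma^2)\kappa\ge(1-2\gamma)\kappa .$$
On a non-edge $\rho\ge3$, so $V_{ij}\ge(3-\sqrt2)\kappa\ge\kappa$. Hence $U=\mathrm{sign}(V)$ extends the labels, and
$$\frac1{\mathrm{mc}(U)}\ge\frac{(1-2\gamma)\kappa}{1+36\gamma}\ge(1-40\gamma)\kappa\ge\gamma .$$
Finally, fill unused rows and columns with duplicates. This does not change the margin complexity. $\square$

Theorem 4.1 is optimal for each pattern of margins separately. For $\Gamma\in(0,1]^{m\times n}$, define
$$b(\Gamma)=\inf_{\gamma_1,\dots,\gamma_N\in(0,1]}\Big[\sum_k\gamma_k^{-2}+\big|\{(i,j):\Gamma_{ij}<\max(\gamma_i,\gamma_j)\}\big|\Big].$$

**Proposition 5.2.** *Let $\Gamma\in(0,\frac13]^{m\times n}$, and consider the sequences that have an embedding with $\mu_t\ge\Gamma_{i_tj_t}$ for all $t$. The algorithm of Theorem 4.1 makes $O(b(\Gamma))$ mistakes on each of them. Every deterministic algorithm, even one that knows $\Gamma$, makes at least $b(\Gamma)/36$ mistakes on one of them.*

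The proof is in the appendix.

## 6 Conclusion

For small margins and large matrices, the optimal mistake bound is $(1+o(1))(\sqrt m+\sqrt n)^2/\gamma^2$, and half of that with randomization. When margins vary across the matrix, a single parameter-free algorithm is optimal up to a constant factor for every pattern.

The sharp result is asymptotic. Its relative error $175\gamma^{1/12}$ is small only for extremely small $\gamma$, and the threshold $n_0$ in Theorem 5.1 is very large. We have not optimized either, nor the constant in (9). We do not know whether $(\sqrt m+\sqrt n)^2/\gamma^2$ is itself a valid mistake bound for every $\gamma$.

## A Appendix

The first three lemmas concern Algorithm 1. They use only $\epsilon\le\frac12$ and $\eta\le\epsilon^{12}$.

**Lemma A.1.** *Let $G$ be stable, $i\le m<j$, $y\in\{-1,1\}$ and $s=\sum_kG_{ki}^2G_{kj}^2$. The label step produces a positive definite $G'$ with diagonal at most $2$, with $\|G'-G\|_1\le4\eta/\epsilon$, and with*
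$$F(G')-F(G)\le2\eta y\,W(G)_{ij}+\eta^2\Big(\frac12+5\epsilon+\frac{5s}{\epsilon^3}\Big).$$

*Proof.* Let $E=[e_i,e_j]$, $J=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $W=W(G)$. Put $\bar G=E^\top GE$ and $\bar W=E^\top WE$. By (2), both have trace at most $2$. Hence $\|G^{1/2}EJE^\top G^{1/2}\|\le2$, so $G^{-1}-\eta yEJE^\top$ is positive definite. The Neumann series gives
$$G'-G=GEAE^\top G,\qquad A=\sum_{r\ge1}(\eta y)^rJ(\bar GJ)^{r-1}.$$
Summing geometric series,
$$\|A\|\le2\eta,\qquad\|A-\eta yJ\|\le4\eta^2,\qquad\|A-\eta yJ-\eta^2J\bar GJ\|\le8\eta^3 .$$
Let $x_k=(G_{ki},G_{kj})^\top$. By (2), $|x_k|^2\le2$ and $\sum_k|x_k|^2\le2/\epsilon$. Thus $\|G'-G\|_1\le\|A\|\,\|GE\|_F^2\le4\eta/\epsilon$. The $k$-th diagonal entry changes by $\delta_k=x_k^\top Ax_k\le4\eta$, so it stays below $2$.

The linear term of (1) is
$$\begin{aligned}\mathrm{Tr}(A\bar W)&\le2\eta yW_{ij}+\eta^2\big(G_{jj}W_{ii}+G_{ii}W_{jj}+2G_{ij}W_{ij}\big)+16\eta^3\\&\le2\eta yW_{ij}+\eta^2\big(\tfrac12+2\epsilon+2|G_{ij}|\big)+16\eta^3,\end{aligned}$$
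by (2) and $z_i+z_j=\frac12$. Moreover $s\ge(G_{ii}^2+G_{jj}^2)G_{ij}^2\ge2G_{ij}^4$. Hence
$$2|G_{ij}|\le2\epsilon+2G_{ij}^4/\epsilon^3\le2\epsilon+s/\epsilon^3 .$$

For the quadratic term, $|\delta_k|\le2\eta|G_{ki}G_{kj}|+4\eta^2|x_k|^2$. So
$$\frac1{2\epsilon^3}\sum_k\delta_k^2\le\frac1{2\epsilon^3}\Big(8\eta^2s+32\eta^4\sum_k|x_k|^4\Big)\le\frac{4\eta^2s}{\epsilon^3}+\frac{64\eta^4}{\epsilon^4}.$$
Add the two terms and use $16\eta+64\eta^2/\epsilon^4\le\epsilon$. $\square$

**Lemma A.2.** *Let $G$ be positive definite with diagonal at most $2$, and suppose $W(G)_{kk}>1$. The correction at $k$ produces a positive definite $G''\preceq G$ with $F(G'')\le F(G)-(1-\epsilon/2)\eta$. In particular, the correction loop terminates.*

*Proof.* We have $G''=G-\eta'Ge_ke_k^\top G$, where $\eta'=\eta/(1+\eta G_{kk})$ lies in $[(1-2\eta)\eta,\eta]$. Write $\omega=W(G)_{kk}$. Then $\sum_lG_{kl}^4\le4\sum_lG_{kl}^2\le4\omega/\epsilon$, and (1) gives
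$$F(G'')-F(G)\le-\eta'\omega\Big(1-\frac{2\eta}{\epsilon^4}\Big)\le-\eta\big(1-2\epsilon^{12}-2\epsilon^8\big)\le-\Big(1-\frac\epsilon2\Big)\eta .$$
The diagonal does not increase and $F\ge0$, so the loop ends. $\square$

A single overlap may be large. The next lemma shows that overlaps are small on average, because no entry is repeated and $G$ moves slowly.

**Lemma A.3.** *For any $T$ updates on distinct entries, $\sum_{t=1}^Ts_t\le7\epsilon^4T+N/(2\epsilon^7)$.*

*Proof.* We first bound the length of the path of $G$. Let $G'$ be the matrix just after the $t$-th label step. Since $G^{(t)}\preceq G'$,
$$\begin{aligned}\|G^{(t)}-G^{(t-1)}\|_1&\le\|G'-G^{(t-1)}\|_1+\mathrm{Tr}(G'-G^{(t)})\\&\le2\|G'-G^{(t-1)}\|_1+\mathrm{Tr}\,G^{(t-1)}-\mathrm{Tr}\,G^{(t)} .\end{aligned}$$
By Lemma A.1 and $\mathrm{Tr}\,G^{(0)}\le N/2$,
$$\sum_{t=1}^T\|G^{(t)}-G^{(t-1)}\|_1\le\frac{8\eta T}\epsilon+\frac N2. \tag{11}$$

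Let $\mathcal K$ be the convex set of symmetric matrices with entries in $[-1,1]$ and squared row norms at most $1/\epsilon$. By (2), it contains every $G^{(t)}$. Define
$$\Psi_t(G)=\sum_{\tau\le t}\sum_k|G_{ki_\tau}G_{kj_\tau}|^3 .$$
The pairs $(i_\tau,j_\tau)$ are distinct, so on $\mathcal K$,
$$\Psi_t(G)\le\sum_k\Big(\sum_{i\le m}G_{ki}^2\Big)\Big(\sum_{j>m}G_{kj}^2\Big)\le\frac N{4\epsilon^2}.$$
Regard the $N^2$ entries as independent variables. Distinctness also gives, on $\mathcal K$,
$$\Big|\frac{\partial\Psi_t}{\partial G_{kl}}\Big|\le3G_{kl}^2\sum_{l'}|G_{kl'}|^3\le\frac{3G_{kl}^2}\epsilon .$$
All absolute row and column sums of the gradient are thus at most $3/\epsilon^2$, and so is its spectral norm. Therefore $\Psi_t$ is $3\epsilon^{-2}$-Lipschitz on $\mathcal K$ in the trace norm.

Put $x_{tk}=|G^{(t-1)}_{ki_t}G^{(t-1)}_{kj_t}|$. Then $\sum_kx_{tk}^3=\Psi_t(G^{(t-1)})-\Psi_{t-1}(G^{(t-1)})$. Telescoping and applying (11),
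$$\sum_{t,k}x_{tk}^3=\Psi_T(G^{(T)})+\sum_t\big[\Psi_t(G^{(t-1)})-\Psi_t(G^{(t)})\big]\le\frac{2N}{\epsilon^2}+24\epsilon^9T .$$
By Cauchy–Schwarz, $\sum_kx_{tk}\le1/\epsilon$. Finally, $x^2\le\epsilon^5x+x^3/(4\epsilon^5)$ for $x\ge0$, so
$$\sum_ts_t=\sum_{t,k}x_{tk}^2\le\epsilon^4T+\frac N{2\epsilon^7}+6\epsilon^4T.\qquad\square$$

The next construction is the iterated $\mathbb Z/2$-homology cover; see [18].

**Lemma A.4.** *For all integers $c,d\ge2$ and $L\ge1$, some hypercube has a nonempty induced subgraph of girth greater than $2L$ in which the vertices of even weight (rows) have degree $c$ and those of odd weight (columns) have degree $d$.*

*Proof.* Let $\mathcal G$ be a finite bipartite graph with row degree $c$, column degree $d$ and edge set $\mathcal E$. Fix a row $o$. For $x\in\mathbb F_2^{\mathcal E}$, let $\partial x$ be the formal sum, modulo $2$, of the endpoints of the edges in $x$. Let $\mathcal G'$ be the subgraph of the hypercube induced by those $x$ with $\partial x=o+\pi(x)$ for some vertex $\pi(x)$. It contains $x=0$.

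For $x\in\mathcal G'$, the point $x+e$ lies in $\mathcal G'$ exactly when the edge $e$ is incident to $\pi(x)$. In that case $\pi(x+e)$ is the other endpoint of $e$. Each edge has one column endpoint, so $x$ has odd weight exactly when $\pi(x)$ is a column. Thus $\mathcal G'$ has the required degrees.

A cycle in $\mathcal G'$ projects to a closed non-backtracking walk in $\mathcal G$. This walk contains a cycle and uses each edge an even number of times. So the girth at least doubles. Start from a complete bipartite graph and iterate. $\square$

The following is a signed version of the construction in [13], with an added bound for non-edges.

**Lemma A.5.** *Consider a bipartite graph with row degree $c\ge2$, column degree $d\ge2$, girth greater than $2L$, and edge labels $y_{ij}\in\{-1,1\}$. There are unit vectors $u_k$ with $|\langle u_i,u_j\rangle|\le\sqrt2\,(c^{-1/2}+d^{-1/2})$ for every row $i$ and column $j$, and with*
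$$y_{ij}\langle u_i,u_j\rangle=\Big(1-\frac1L\Big)\frac{\sqrt{c-1}+\sqrt{d-1}}{\sqrt{cd}}\quad\text{on every edge.}$$

*Proof.* For $1\le\ell\le L$, let $a_\ell$ and $b_\ell$ be the numbers of vertices at distance $\ell$ from a row and from a column, respectively. By the girth assumption these are as in the biregular tree. They are nondecreasing in $\ell$, and for $\ell<L$,
$$a_{\ell+1}=\frac{c(d-1)}db_\ell,\qquad b_{\ell+1}=\frac{d(c-1)}ca_\ell .$$
The vector $u_k$ has one coordinate per vertex $x$. Suppose that $x$ is at distance $\ell\in\{1,\dots,L\}$ from $k$. Its coordinate is the product of the labels on the unique shortest path, divided by $\sqrt{La_\ell}$ if $k$ is a row and by $\sqrt{Lb_\ell}$ if $k$ is a column. All other coordinates are zero. Thus $|u_k|=1$.

No vertex is at equal finite distance from a row $i$ and a column $j$. For $1\le\ell<L$, consider the vertices at distance $\ell$ from $j$ and farther from $i$. Their contribution to $\langle u_i,u_j\rangle$ has absolute value at most
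$$\frac{b_\ell}{L\sqrt{b_\ell a_{\ell+1}}}\le\frac1L\sqrt{\frac2c}.$$
If $(i,j)$ is an edge, there are exactly $\frac{d-1}db_\ell$ such vertices. Each contributes $y_{ij}/(L\sqrt{b_\ell a_{\ell+1}})$, for a total of $\frac{y_{ij}}L\sqrt{\frac{d-1}{cd}}$. The vertices nearer to $i$ are symmetric. Summing over $\ell$ proves both claims. $\square$

*Proof of Corollary 3.2.* Run one copy of Algorithm 1 for each triple of integers $p^2\in[1,m]$, $q^2\in[1,n]$, $h\in[1,mn]$. With $\bar h=h+2^{27}N$, its parameters are
$$\alpha=\frac p{p+q},\qquad\epsilon=\Big(\frac{8N}{\bar h}\Big)^{1/24},\qquad\eta=\frac{2(p+q)}{\sqrt{\bar h}} .$$
These are admissible because $\bar h\ge2^{27}N$ and $p+q\le\sqrt{2N}$. There are $K\le N^4$ copies, and their scores lie in $[-2,2]$. A master predicts the sign of the exponentially weighted average of the scores, with loss $(2-yw)/4$. The weights and all copies are updated exactly on the master's mistakes.

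We use [17, Theorem 2.3]. For $K$ experts and a convex loss with values in $[0,1]$, this forecaster with rate $\sqrt{8(\ln K)/r}$ on round $r$ has regret at most $\sqrt{2M\ln K}+\sqrt{(\ln K)/8}$ after any number $M$ of rounds. The master's score $w$ satisfies $yw\le0$ on each mistake. So every copy satisfies $\sum_ty_tw_t\le16\sqrt{M\ln N}$, where the sum is over the master's mistakes.

Given an embedding, choose the copy with $h=M$, $p^2=\max(1,\lceil\|P\|_F^2\rceil)$ and $q^2=\max(1,\lceil\|Q\|_F^2\rceil)$. Since $12N\epsilon^{-10}=\frac32\epsilon^{14}\bar h\le\epsilon\bar h$, inequality (6) gives
$$\sum_{t\ \mathrm{mistaken}}\mu_t\le(1+82\epsilon)(p+q)\sqrt{\bar h}+16\sqrt{M\ln N}.$$
Here $p+q\le\|P\|_F+\|Q\|_F+4\sqrt{\ln N}$ and $\sqrt{\bar h}\le(1+2^{26}N/M)\sqrt M$. For $M\ge N$ this proves (8).

For the second claim we may assume $M>N/\gamma^2$. Since $M\le N^2$, we then have $N>\gamma^{-2}$. Hence $\sqrt{\ln N}\le N^{1/4}\le\sqrt\gamma\,(\sqrt m+\sqrt n)$, and (8) yields $M-v\le\sqrt{B'M}$. This implies $\sqrt M\le\sqrt{B'}+\sqrt v$, and therefore $M\le v+B'+\sqrt{B'v}$. $\square$

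*Proof of Proposition 5.2.* The upper bound is (9). For the lower bound we split a set of entries into a part with bounded rows and a part with bounded columns, a classical device for Schur multipliers [19].

Put $\Gamma'=3\Gamma$. Rescaling the thresholds shows that $b(\Gamma)\le9b(\Gamma')$. Scan the entries in increasing order of $\Gamma'_{ij}$. If the row or the column of the current entry owns fewer than $(\Gamma'_{ij})^{-2}$ entries, give the entry to one such index. Otherwise discard it. Let index $k$ end with $n_k$ entries, and put $H=\sum_kn_k$.

With $\gamma_k=\max(1,n_k)^{-1/2}$, every discarded entry has $\Gamma'_{ij}\ge\max(\gamma_i,\gamma_j)$. Hence $b(\Gamma')\le N+2H$.

Let $g$ be the value of $\Gamma'$ at the last entry given to $k$. Then $n_k<g^{-2}+1$, so the squares of the values owned by $k$ sum to at most $n_kg^2\le2$. Label the $H$ kept entries arbitrarily, and let $V$ equal $y_{ij}\Gamma'_{ij}$ on them and zero elsewhere. Then $V$ is the sum of a matrix with row norms at most $\sqrt2$ and one with column norms at most $\sqrt2$. Thus $\|V/3\|_{\max}\le1$, which gives an embedding with margins $\Gamma_{ij}$ on the kept entries. So $H$ mistakes can be forced.

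Querying a single row or column also forces $\max(m,n)\ge N/2$ mistakes, with margin one. The larger of the two numbers is at least $(N+2H)/4\ge b(\Gamma)/36$. $\square$
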